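\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Exact Cost of Stage-wise Safety in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

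\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotically optimal regret of stage-wise conservative linear bandits, where with probability $1-\delta$ every action must earn a fixed fraction of a baseline reward. The answer is the value of a deterministic optimal control problem. In that problem, an action becomes available only after enough evidence has been collected against every parameter that makes it unsafe. For polytopes and $\delta$ polynomial in $1/T$, we obtain the exact constant in front of $\log T$ at almost every instance, and one algorithm that attains it. This is the counterpart of the Graves--Lai theorem for learners that must be safe in every round. For general convex action sets, we obtain the exact coefficient of $\log(1/\delta)$. We bound it by explicit dimension-free formulas, which coincide for mixtures of finitely many arms. Finally, we treat safe identification in arbitrary compact models, including generalized linear, kernel and Lipschitz classes. Up to an arbitrarily small change of the thresholds, the attainable sample complexities are exactly those of deterministic strategies in a noiseless game.
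\end{abstract}

\section{Introduction}

When each round of a bandit problem is a patient or a customer, good performance on average does not excuse a harmful action. Stage-wise conservative bandits \cite{khezeli,source} express this by requiring every action to be nearly as good as a known baseline. Moradipari, Thrampoulidis and Alizadeh \cite{source} showed that the requirement costs only an additive logarithmic term. Their algorithms randomly perturb the baseline for $\mathcal O(\log (T/\delta))$ rounds, and otherwise choose among the actions that a confidence set certifies as safe.

This leaves three basic questions. Must a safe learner restrict itself to certified actions? How should it enlarge the set of such actions? What is the least regret it can pay on a given instance? Without safety constraints, the last question is answered by the theorem of Graves and Lai \cite{graves}, which optimizes the number of times each action is played. Such counts cannot describe safe exploration. The optimal action is safe and costs nothing, so playing it would be a free way to verify its safety. The difficulty is that the verification has to come first.

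We answer the three questions in the limit of small risk $\delta$.
\begin{itemize}
\item Every safe policy, however it is designed, must collect about $\log(1/\delta)$ units of evidence against a parameter before playing an action that is unsafe under it (Proposition \ref{prop:pess}).
\item The optimal regret is the value of the control problem defined by this rule (Theorems \ref{thm:lower} and \ref{thm:upper}).
\item For mixtures of $K$ arms and $\delta=1/T$, the optimal coefficient of $\log T$ is
\begin{equation}\label{eq:intro}
\frac{4\kappa}{\alpha^2r_b^2}\Big(\log\frac{r_\star}{\kappa}-\frac{r_b}{r_\star}\Big)+\mathcal O(1/\alpha)\qquad\text{as }\alpha\to0 .
\end{equation}
Here $1-\alpha$ is the required fraction, $r_b$ and $r_\star$ are the baseline and optimal rewards, and $\kappa=r_\star-r_b$ (Theorem \ref{thm:explicit}).
\item In any compact model, safe identification reduces to a deterministic noiseless game (Theorem \ref{thm:game}). Instance-optimal policies exist when the initially safe actions identify the parameter, and need not exist otherwise.
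\end{itemize}

\subsection{The Stage-wise Conservative Linear Bandit Problem}

\textbf{Linear bandit.} The learner knows an action set $\X\subset\R^d$ and a set $\Theta\subset\R^d$ that contains the unknown parameter $\theta$. In round $t$ it plays $x_t\in\X$ and observes $y_t=\ip{x_t}{\theta}+\xi_t$. A policy chooses $x_t$ as a measurable function of a random seed and of $y_1,\dots,y_{t-1}$. It may depend on $\delta$ and on the horizon $T$.

\textbf{Baseline and stage-wise constraint.} A fixed baseline action $x_b\in\X$ has a known reward $r_b>0$. Given $\alpha\in(0,1)$, an action $x$ is \emph{safe under} $\lambda\in\Theta$ if
\[
g_\lambda(x):=\ip{x}{\lambda}-(1-\alpha)r_b\ \ge\ 0 .
\]
A policy is \emph{$\delta$-safe} if $\P_\lambda(g_\lambda(x_t)<0\text{ for some }t\le T)\le\delta$ for every $\lambda\in\Theta$.

\textbf{Regret.} Let $\Delta_\theta(x)=\max_{z\in\X}\ip{z-x}{\theta}$ and $R_\theta(T)=\sum_{t\le T}\Delta_\theta(x_t)$. A family of policies indexed by $T$ is \emph{consistent} if $\E_\lambda R_\lambda(T)=o(T^p)$ for all $p>0$ and all $\lambda\in\Theta$.

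\subsection{Previous work}

\textbf{Instance-optimal bandits.} Exact regret constants go back to Lai and Robbins \cite{lai} and Graves and Lai \cite{graves}. See \cite{endopt} for linear bandits and \cite{combes,dong} for general models. The corresponding results for identification begin with Chernoff \cite{chernoff} and include \cite{garivier}. These constants are values of static allocation problems. Hu and Wei \cite{huwei} allow a constraint on the order of play, but their order is known in advance. Our algorithm borrows the sequence of estimation, planning, testing and fallback from \cite{endopt,dong}. Its confidence set is a likelihood-ratio set as in \cite{universal}.

\textbf{Conservativeness and safety.} Cumulative baseline constraints were studied in \cite{wu,kazerouni}. The stage-wise constraint is due to Khezeli and Bitar \cite{khezeli}. The paper \cite{source} extends their results to general convex sets and time-varying baselines, and suggests generalized linear models as future work. Other stage-wise constraints appear in \cite{amani,pacchiano}, and \cite{pacchiano} proves a worst-case lower bound that is quadratic in the inverse slack of the baseline. The logarithmic bounds of \cite{chen} allow unsafe plays.

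Safe identification has been studied for kernels \cite{sui} and for linear models \cite{wang,shang}; see also \cite{safely}. Among these, \cite{wang} gives nearly matching bounds for a model with separate one-dimensional responses. Saligrama \cite{saligrama} derives linear regret in safe control when the information available before a risky action is bounded. Our lower bounds share that viewpoint, and apply it along the whole trajectory. To our knowledge, exact instance-optimal constants were not previously known for learners that must be safe in every round.

\subsection{Model Assumptions}

\textbf{Notation.} We write $\ell=\log(1/\delta)$ and $m=\alpha r_b$, so that $g_\lambda(x_b)=m$. For the true parameter $\theta$, $x_\star$ is an optimal action, $r_\star$ is its reward and $\kappa=r_\star-r_b$. The \emph{evidence} against $\lambda$ after $t$ rounds is
\[
\I_t(\lambda)=\frac12\sum_{s\le t}\ip{x_s}{\theta-\lambda}^2 .
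\]
In limits as $\delta\to0$, the problem and the instance are held fixed.

\begin{assumption}\label{as:noise}
The noise variables are independent standard Gaussians.
\end{assumption}

\begin{assumption}\label{as:sets}
The sets $\X$ and $\Theta$ are convex and compact, and each spans $\R^d$. We have $\|x\|\le L$ on $\X$, and $\|\lambda\|\le S$ and $\ip{x_b}{\lambda}=r_b$ on $\Theta$.
\end{assumption}

One of the lower bounds needs a nondegeneracy condition. Let $\Alt$ be the set of $\lambda\in\Theta$ under which $x_\star$ is not optimal, and let $H=\{\lambda:\ip{x_\star}{\lambda}=r_\star\}$. We call $\theta$ \emph{regular} if $x_\star$ is unique and $\overline{\Alt}\cap H=\overline{\Alt\cap H}$. When $\X$ is a polytope, every $\theta$ outside finitely many proper hyperplane sections of $\Theta$ is regular (Appendix \ref{app:regular}).

\section{Stage-wise Conservative Optimal Planning (SCOP) Algorithm}

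Estimating $\theta$ roughly takes $o(\ell)$ rounds, whereas certifying a new action takes order $\ell$ rounds. A learner can therefore find out where it wants to go long before it is allowed to go there. SCOP uses this knowledge to plan the cheapest route.

\subsection{The control problem}

A \emph{schedule} $\sigma$ is a finite sequence of blocks $(z_1,w_1),\dots,(z_n,w_n)\in\X\times[0,\infty)$. The block $(z,w)$ stands for $w\ell$ plays of $z$, and we call $w$ its duration. Put
\[
I_i(\theta,\lambda)=\frac12\sum_{j\le i}w_j\ip{z_j}{\theta-\lambda}^2,\qquad
\cost_\theta(\sigma)=\sum_{j\le n}w_j\Delta_\theta(z_j).
\]

\begin{definition}
A schedule is \emph{admissible} for $\theta$ if
\begin{equation}\label{eq:adm}
I_{i-1}(\theta,\lambda)\ge1\quad\text{for all $i$ and all $\lambda\in\Theta$ with }g_\lambda(z_i)<0 .
\end{equation}
For $\beta\ge0$, it is \emph{$\beta$-feasible} if, in addition, one of its actions (the \emph{target}) is optimal for $\theta$, and
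\begin{equation}\label{eq:term}
I_n(\theta,\lambda)\ge\beta\quad\text{for all $\lambda\in\Theta$ under which the target is not optimal.}
\end{equation}
We let $C_\beta(\theta)$ be the infimum of $\cost_\theta(\sigma)$ over the $\beta$-feasible schedules.
\end{definition}

This is an optimal control problem whose state is the Gram matrix $\sum_jw_jz_jz_j^\top$. Condition \eqref{eq:adm} makes the set of available controls grow with the state. The classical Graves--Lai constraint appears only as the terminal condition \eqref{eq:term}. That condition is empty for $\beta=0$, so $C_0(\theta)$ is the cost of safety alone.

We will often use the fact that a nearly optimal action cheaply unlocks its neighbours. Let $w_0=8/m^2$.

\begin{lemma}\label{lem:nbr}
Let $\theta,\lambda\in\Theta$. If $\Delta_\theta(z)\le m/4$, $\|x-z\|\le m/(4S)$ and $g_\lambda(x)<0$, then $\frac12w_0\ip{z}{\theta-\lambda}^2\ge1$.
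\end{lemma}
\begin{proof}
We have $\ip{z}{\theta-\lambda}=g_\theta(z)-g_\lambda(z)\ge 3m/4-m/4$.
\end{proof}

\subsection{Algorithm description}

SCOP has two modes. For a polytope and a known horizon, it uses $\beta=(\log T)/\ell$. For a general action set, it uses $\beta=0$ and ends by calling a \emph{base algorithm}, which can be any unconstrained linear bandit algorithm. We assume $\ell\ge3$.

\begin{algorithm}[ht]
\caption{Stage-wise Conservative Optimal Planning (SCOP)}
\textbf{Input:} $\delta$, $\beta$. Set $k=\lceil\log\ell\rceil$.

Play each of the conservative actions $e_1,\dots,e_d$ for $\lceil\sqrt\ell\rceil$ rounds. Let $\hat\theta$ be the point nearest to the least-squares estimate in a fixed finite $\ell^{-1}$-net of $\Theta$.

Consider the schedules that are $\beta$-feasible for $\hat\theta$, with at most $k$ blocks and total duration at most $k$. If there is none, fall back. Otherwise choose one whose $\cost_{\hat\theta}$ is within $1/k$ of the infimum. Call its target $\hat x$, and append the block $(\hat x,w_0)$.

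\For{each block $(z_i,w_i)$ in order}{
\textbf{if} $z_i\in\X^s_t$ \textbf{then} play $z_i$ for $\lceil(1+1/k)w_i\ell\rceil$ rounds, \textbf{else} fall back.
}

\textbf{if} $\beta=0$ \textbf{then} freeze $\X^s_t$ and run the base algorithm on it,

\textbf{else if} $\hat x$ is optimal under every $\lambda\in\Theta$ with $\Lambda_t(\lambda)<\beta\ell$ \textbf{then} play $\hat x$ until the end,

\textbf{else} fall back.
\end{algorithm}

\subsubsection{The certified action set}

Let $t$ be the number of rounds played so far. Summing over the rounds after $\hat\theta$ was chosen, define
\[
\Lambda_t(\lambda)=\frac12\sum_s\Big[(y_s-\ip{x_s}{\lambda})^2-(y_s-\ip{x_s}{\hat\theta})^2\Big].
\]
The certified set is
\[
\X_t^s=\big\{x\in\X:\ g_\lambda(x)\ge0\text{ for all }\lambda\in\Theta\text{ with }\Lambda_t(\lambda)<\ell+\log2\big\}.
\]
It is convex and compact and contains $x_b$. Its validity does not depend on the accuracy of $\hat\theta$.

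\subsubsection{Conservative actions and fallback}

For $\eta_0=\min\{1,m/(2LS)\}$, every point of $x_b+\eta_0(\X-x_b)$ is safe under all $\lambda\in\Theta$. This set spans $\R^d$, and we choose a basis $e_1,\dots,e_d$ from it.

To fall back, SCOP abandons the remaining steps and plays each $e_i$ for $\mathcal O((1+\beta)\ell)$ rounds. The number is chosen so that the new least-squares estimate $\tilde\theta$ satisfies $L\|\tilde\theta-\theta\|\le m/2$ with probability at least $1-\delta^{1+\beta}/2$. Let $\X'=\{x\in\X:\ip{x}{\tilde\theta}\ge r_b-m/2\}$. If $\beta=0$, SCOP runs the base algorithm on $\X'$. If $\beta>0$, it runs UCB on the vertices of $\X$ that lie in $\X'$. If no action is available, it plays $x_b$.

\section{Regret Analysis}

We begin by showing that certification cannot be avoided.

\begin{proposition}\label{prop:pess}
For every $\delta$-safe policy, all $\theta,\lambda\in\Theta$ and all $\eps\in(0,1)$,
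\[
\P_\theta\big(\exists t\le T:\ g_\lambda(x_t)<0\text{ and }\I_{t-1}(\lambda)\le(1-\eps)\ell\big)\le\delta^{\eps^2/4}.
\]
\end{proposition}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumptions \ref{as:noise} and \ref{as:sets} hold, and consider any family of $\delta$-safe policies in one of the following cases.
\begin{enumerate}
\item[(i)] $\beta=0$, $\delta\to0$, $T/\ell\to\infty$, and $\theta\in\Theta$ is arbitrary.
\item[(ii)] $\beta>0$, $\delta=T^{-1/\beta}\to0$, $\X$ is a polytope, the family is consistent, and $\theta$ is regular.
\end{enumerate}
Then $\P_\theta(R_\theta(T)\le A\ell)\to0$ for every $A<C_\beta(\theta)$. In particular, $\liminf\E_\theta R_\theta(T)/\ell\ge C_\beta(\theta)$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:noise} and \ref{as:sets}, SCOP is $\delta$-safe. Let $\theta$ have a unique optimal action, and let $\delta\to0$.
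\begin{enumerate}
\item[(i)] Let $\beta=0$. With probability at least $1-\exp(-\ell^{1/5})$, SCOP incurs regret at most $(C_0(\theta)+o(1))\ell$ and then starts the base algorithm on a set that contains $x_\star$.
\item[(ii)] Let $\beta>0$, let $\delta=T^{-1/\beta}$, and let $\X$ be a polytope. Then SCOP is consistent, and
\[
\E_\theta R_\theta(T)\le(C_\beta(\theta)+o(1))\,\ell .
\]
\end{enumerate}
In both cases $C_\beta(\theta)$ is finite.
\end{theorem}

\begin{remark}
On a polytope with $\delta=1/T$, the optimal regret at every regular instance is thus $(C_1(\theta)+o(1))\log T$. On a general set, take as base algorithm OFUL \cite{oful} with a risk level $\delta'$ of our choice. With probability at least $1-\delta'-\exp(-\ell^{1/5})$, for all $T$,
\[
R_\theta(T)\le(C_0(\theta)+o(1))\log(1/\delta)+\mathcal O\big(d\sqrt T\log(T/\delta')\big).
\]
The safety risk $\delta$ enters only through the first term, and its coefficient cannot be lowered.
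\end{remark}

The lower bound turns the trajectory of a policy into a feasible schedule. Proposition \ref{prop:pess} can only be applied to a net of alternatives whose size does not grow with $T$. We pass from the net to all of $\Theta$ by moving each action slightly toward the baseline. That would be too expensive for the many nearly optimal rounds, so we replace those by one free block at $x_\star$. The proofs are in Appendices \ref{app:pess}--\ref{app:upper}.

\subsection{Explicit Cost of Safety}

Suppose that $\kappa>0$, and put $q_1=\kappa/(\kappa+m)$. Define $\Psi(q)=0$ for $q\ge q_1$, and
\[
\Psi(q)=\frac{4\kappa}{m^2}\Big(\log\frac{q_1}{q}-(q_1-q)\Big)-\frac{2(q_1-q)}{m}\qquad\text{for }0<q<q_1 .
\]

\begin{theorem}\label{thm:explicit}
Let $\kappa>0$ and $q>0$.
\begin{enumerate}
\item[(a)] If $\ip{x_\star}{\theta-\lambda}\le\kappa/q$ for all $\lambda\in\Theta$, then $C_0(\theta)\le\Psi(q)$.
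\item[(b)] Let $v$ be such that $x_b$ is optimal under $\theta-v$ and $\theta-v/q\in\Theta$. Suppose that either $\theta+v/q\in\Theta$, or $\ip{x}{v}\ge0$ on $\X$. Then $C_0(\theta)\ge\Psi(q)$.
\item[(c)] Let $\X$ be the probability simplex over a baseline arm and $K$ other arms, and let $\Theta=\{r_b\}\times[0,1]^K$. Then $C_0(\theta)=\Psi(\kappa/r_\star)$.
\item[(d)] If $\X$ is a polytope and $x_\star$ is unique, then $C_0(\theta)\le C_\beta(\theta)\le C_0(\theta)+c\beta$, where $c$ does not depend on $\alpha$.
\end{enumerate}
\end{theorem}

Parts (c) and (d) give \eqref{eq:intro}. The schedule behind (a) moves along the segment from $x_b$ to $x_\star$ as fast as the evidence permits. By (c), this is optimal for mixtures, whatever the number of arms and the rewards of the suboptimal ones.

As a second example, let $\X$ be the unit ball, let $\|x_b\|=1$, and let $\Theta$ be the largest set that Assumption \ref{as:sets} allows. Put $v=\theta-r_bx_b$ and $G=(S^2-r_b^2)^{1/2}$. If $0<\|v\|<G$, then in every dimension
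\[
\Psi\Big(\frac{\|v\|}{G-\|v\|}\Big)\le C_0(\theta)\le\Psi\Big(\frac{\|v\|}{2(G+\|v\|)}\Big).
\]

\begin{remark}
When no positive lower bound on $\kappa$ is supplied, the algorithms of \cite{source} stay near the baseline until the Gram matrix has smallest eigenvalue $\Omega(\ell/\alpha^2)$. Each such round adds $\mathcal O(\alpha^2)$ in a direction orthogonal to $x_b$. For $d\ge2$ and fixed $\kappa>0$, their coefficient of $\ell$ is therefore $\Omega(\alpha^{-4})$, while $C_0(\theta)=\mathcal O(\alpha^{-2})$.
\end{remark}

\section{General Rewards and Constraints}\label{sec:general}

We now drop linearity and convexity. Regret need not be logarithmic in this generality, so we study the time needed to find a correct answer safely.

Let $\Theta$, $\X$ and a set of answers $\mathcal A$ be compact metric spaces. Let $\mu_\theta(x)\in\R^{d'}$, $g_\theta(x)\in\R$ and $h_\theta(a)\in\R$ be jointly continuous. Playing $x$ returns $\mu_\theta(x)$ plus a standard Gaussian vector. The action $x$ is safe if $g_\theta(x)\ge0$, and the answer $a$ is correct if $h_\theta(a)\ge0$. For instance, $\mathcal A=\X$ and $h_\theta=\epsilon_0-\Delta_\theta$ asks for an $\epsilon_0$-optimal action. The model includes side constraints, with or without feedback, and unknown baseline rewards.

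A policy stops at a time $\tau$ and gives an answer. It is \emph{$\delta$-valid} if, under every parameter, the probability of an unsafe action or an incorrect answer is at most $\delta$. We call a continuous budget $B:\Theta\to[0,\infty)$ \emph{attainable} if, for every $\eps>0$, there is $c>0$ such that for all small $\delta$ some $\delta$-valid policy satisfies
\[
\sup_\theta\ \P_\theta\big(\tau>(B(\theta)+\eps)\ell\big)\le\delta^c .
\]

\textbf{The noiseless game.} A deterministic \emph{strategy} chooses blocks $(z_i,w_i)$ one at a time, and sees the exact value $\mu_\theta(z_i)$ after each. For every $\theta$, it must give an answer $a$ after a finite number $n$ of blocks. Evidence is defined as before, with $\|\mu_\theta(z)-\mu_\lambda(z)\|^2$ in place of $\ip{z}{\theta-\lambda}^2$. For $s\ge0$, a schedule and an answer are \emph{$s$-certified} for $\theta$ if, for all $\lambda$ and $i$,
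\[
g_\lambda(z_i)<-s\ \Rightarrow\ I_{i-1}(\theta,\lambda)\ge1,\qquad
h_\lambda(a)<-s\ \Rightarrow\ I_n(\theta,\lambda)\ge1 .
\]
We call $B$ \emph{$s$-plannable} if, for every $\eps>0$, some strategy produces for every $\theta$ an $s$-certified outcome of total duration at most $B(\theta)+\eps$.

\begin{theorem}\label{thm:game}
Every $0$-plannable budget is attainable, and the policies can be chosen so that also $\E_\theta\tau\le(B(\theta)+\eps)\ell$ for all $\theta$. Conversely, every attainable budget is $s$-plannable for every $s>0$.
\end{theorem}

Let $N_s(\theta)$ be the infimum of the total durations of the $s$-certified schedules for a single known $\theta$. Write $N_{0+}(\theta)=\lim_{s\downarrow0}N_s(\theta)$.

\begin{corollary}\label{cor:inst}
Every family of $\delta$-valid policies satisfies $\liminf_{\delta\to0}\E_\theta\tau/\ell\ge N_{0+}(\theta)$ for all $\theta$. Suppose further that:
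\begin{enumerate}
\item[(a)] whenever $\theta\ne\lambda$, some action that is safe under all parameters has $\mu_\theta(x)\ne\mu_\lambda(x)$;
\item[(b)] every $\theta$ has an answer with $h_\theta(a)>0$.
\end{enumerate}
Then one family of $\delta$-valid policies satisfies $\E_\theta\tau\le(N_0(\theta)+o(1))\ell$, uniformly in $\theta$.
\end{corollary}

Since $N_s(\theta)$ is monotone in $s$, the two bounds agree at $\theta$ for all but countably many shifts $(g+s,h+s)$ of the thresholds.

For examples of (a), let $\X$ be a convex body and let the baseline be strictly safe under all parameters. Then so is a neighbourhood of the baseline, and (a) holds whenever the values of $\mu_\theta$ on any open set determine $\theta$. This covers generalized linear models with injective links and identifiable analytic families. It also covers balls in the reproducing kernel Hilbert space of the Gaussian kernel.

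\begin{remark}
Condition (a) cannot be dropped. Take parameters $\theta_0,\dots,\theta_K,\omega_1,\dots,\omega_K$ and actions $x_1,\dots,x_K,z_1,\dots,z_K$, and ask for the name of the parameter. All means are zero except $\mu_{\theta_j}(x_j)=\mu_{\omega_j}(z_j)=1$. The only unsafe case is $x_j$ under $\omega_j$. Then $N_0(\theta_j)\le4$ for $j\ge1$, using the blocks $(z_j,2)$ and $(x_j,2)$.

Under $\theta_0$, a strategy must play every $x_j$, each after spending duration $2$ on $z_j$. Let $x_j$ be the last one that it tries. Up to that point it behaves in the same way under $\theta_j$. By Theorem \ref{thm:game}, every attainable budget has $B(\theta_j)\ge2K$ for some $j\ge1$.
\end{remark}

\section{Conclusion}

We have shown that, at small risk, optimal safe exploration is a deterministic problem of collecting evidence in the right order. This gives exact regret constants for stage-wise conservative linear bandits, and describes the sample complexity of safe identification in general models.

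The results are asymptotic and assume Gaussian noise. The regret results also assume a fixed baseline. We make no claim that the planning step of SCOP is computationally efficient. Its complexity, and the behaviour when $\log(1/\delta)$ is comparable to the dimension, are natural questions for further study.

\begin{thebibliography}{99}\small
\bibitem{oful} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{amani} S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. \emph{NeurIPS}, 2019.
\bibitem{chen} T. Chen, A. Gangrade and V. Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. arXiv:2204.00706, 2022.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30, 1959.
\bibitem{combes} R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
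\bibitem{dong} K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem{erdos} P. Erd\H{o}s and J. L. Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser. A}, 14, 1973.
\bibitem{garivier} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{graves} T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem{huwei} I. Hu and C. Z. Wei. Irreversible adaptive allocation rules. \emph{Ann. Statist.}, 17, 1989.
\bibitem{kazerouni} A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. \emph{NeurIPS}, 2017.
\bibitem{khezeli} K. Khezeli and E. Bitar. Safe linear stochastic bandits. arXiv:1911.09501, 2019.
\bibitem{komiyama} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
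\bibitem{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{endopt} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{source} A. Moradipari, C. Thrampoulidis and M. Alizadeh. Stage-wise conservative linear bandits. \emph{NeurIPS}, 2020. arXiv:2010.00081.
\bibitem{pacchiano} A. Pacchiano, M. Ghavamzadeh and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
\bibitem{safely} Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.
\bibitem{saligrama} V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
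\bibitem{shang} X. Shang, I. Colin, M. Barlier and H. Cherkaoui. Price of safety in linear best arm identification. arXiv:2309.08709, 2023.
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{wang} Z. Wang, A. Wagenmaker and K. Jamieson. Best arm identification with safety constraints. \emph{AISTATS}, 2022.
\bibitem{universal} L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. \emph{PNAS}, 117, 2020.
\bibitem{wu} Y. Wu, R. Shariff, T. Lattimore and C. Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:pess}}\label{app:pess}

Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$, so that $x_{t+1}$ is $\mathcal F_t$-measurable. The following standard change of measure also holds in the model of Section \ref{sec:general}.

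\begin{lemma}\label{lem:com}
Let $\nu$ be a bounded stopping time, $E\in\mathcal F_\nu$ and $0<a<b$. If $\P_\lambda(E)\le e^{-b}$ and $\I_\nu(\lambda)\le a$ on $E$, then $\P_\theta(E)\le\exp(-(\sqrt b-\sqrt a)^2)$.
\end{lemma}
\begin{proof}
Let $Z_t$ be the density of $\P_\theta$ with respect to $\P_\lambda$ on $\mathcal F_t$. For $p>1$, the process $Z_t^p\exp(-p(p-1)\I_t(\lambda))$ is a $\P_\lambda$-martingale with mean one. Hence $\E_\lambda[Z_\nu^p1_E]\le e^{p(p-1)a}$. By H\"older's inequality,
\[
\P_\theta(E)=\E_\lambda[Z_\nu1_E]\le\exp\big((p-1)a-(1-1/p)b\big).
\]
Take $p=\sqrt{b/a}$.
\end{proof}

Let $\nu+1$ be the first round in which $g_\lambda(x_t)<0$, with $\nu=T$ if there is none. The event in the proposition is $\{\nu<T,\ \I_\nu(\lambda)\le(1-\eps)\ell\}$, and it has $\P_\lambda$-probability at most $e^{-\ell}$. Apply Lemma \ref{lem:com} and use $1-\sqrt{1-\eps}\ge\eps/2$. \qed

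\section{Proof of Theorem \ref{thm:lower}}

Write $\Delta=\Delta_\theta$. We may assume $0<A<C_\beta(\theta)$. Fix $\eps\in(0,1/4)$ with $(A+2\eps)/(1-3\eps)<C_\beta(\theta)$. Put $\eps'=\eps$ in case (i) and $\eps'=\eps\min\{1,\beta\}$ in case (ii).

\textbf{Choice of constants.} None of the following choices depends on $\delta$ or $T$. Choose $\rho>0$ such that $2\rho\le m/4$, $2\rho w_0\le\eps$, and every action with $\Delta\le2\rho$ is within $m/(4S)$ of an optimal action. This is possible by compactness. In case (ii), $x_\star$ is the unique optimal vertex, so $\|x-x_\star\|\le D\Delta(x)$ on $\X$ for some $D$. There we also require $2S^2D^2\rho A\le\eps'$. Put $W=A/\rho+1$.

Let $\pi(x)=(1-\eta)x+\eta x_b$. Choose $\eta\in(0,1)$, and then $0<\zeta\le\eta m/L$, so small that for all $x\in\X$ and all $\lambda,\lambda'\in\Theta$ with $\|\lambda-\lambda'\|\le\zeta$,
\begin{equation}\label{eq:close}
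\Delta(\pi(x))\le\Delta(x)+\min\{\rho,\eps/W\},\qquad
\tfrac12\big|\ip{\pi(x)}{\theta-\lambda}^2-\ip{x}{\theta-\lambda'}^2\big|\le\eps'/W .
\end{equation}
Since $g_\lambda(\pi(x))=(1-\eta)g_\lambda(x)+\eta m$, such pairs also satisfy
\begin{equation}\label{eq:transfer}
g_\lambda(\pi(x))<0\ \Rightarrow\ g_\lambda(x)<-\eta m\ \Rightarrow\ g_{\lambda'}(x)<0 .
\end{equation}

Let $\N$ be a finite $\zeta/2$-net of $\Theta$. In case (i), put $M=0$. In case (ii), add to $\N$ finite $\zeta/2$-nets of $\Theta\cap H$ and of $\Alt\cap H$, each contained in the set it covers. Then choose $M$ so large that every $\lambda\in\Theta$ with
\begin{equation}\label{eq:slab}
\tfrac12M\ip{x_\star}{\theta-\lambda}^2<\max\{1,\beta\}
\end{equation}
is within $\zeta$ of a point of $\N\cap H$, which can be taken in $\Alt$ if $\lambda\in\Alt$. Such an $M$ exists by compactness and the regularity of $\theta$. If $\Alt\cap H$ is empty, this means that no $\lambda\in\Alt$ satisfies \eqref{eq:slab}.

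\textbf{A good event.} Let $E=\{R_\theta(T)\le A\ell\}$. By Proposition \ref{prop:pess}, with $\P_\theta$-probability tending to one,
\begin{equation}\label{eq:good1}
g_{\lambda'}(x_t)<0\ \Rightarrow\ \I_{t-1}(\lambda')>(1-\eps)\ell\qquad\text{for all }t\le T,\ \lambda'\in\N .
\end{equation}
In case (ii), fix $\lambda'\in\N\cap\Alt$. On $E$, the average action $\bar x$ has $\Delta(\bar x)\le A\ell/T$, so it tends to $x_\star$. For large $T$ we thus have $R_{\lambda'}(T)=T\Delta_{\lambda'}(\bar x)\ge T\Delta_{\lambda'}(x_\star)/2$ on $E$. Consistency and Markov's inequality give $\P_{\lambda'}(E)\le e^{-(1-\eps/2)\beta\ell}$ for large $T$. By Lemma \ref{lem:com}, outside an event of vanishing $\P_\theta$-probability, $E$ implies
\begin{equation}\label{eq:good2}
\I_T(\lambda')>(1-\eps)\beta\ell\qquad\text{for all }\lambda'\in\N\cap\Alt .
\end{equation}
It remains to show that, for small $\delta$, no trajectory in $E$ satisfies \eqref{eq:good1} and, in case (ii), \eqref{eq:good2}. Suppose that one does.

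\textbf{Construction of a schedule.} At most $A\ell/\rho<T$ rounds have $\Delta(x_t)>\rho$. Let $t_1$ be the first round with $\Delta(x_t)\le\rho$. Keep the rounds $t\le t_1$. In case (ii), also keep the later rounds with $\Delta(x_t)>\rho$. At most $W\ell$ rounds are kept.

Turn each kept round into the block $(\pi(x_t),1/\ell)$. After the block of round $t_1$, insert the two blocks $(\pi(x_{t_1}),w_0)$ and $(x_\star,M)$. Here $x_\star$ is an optimal action within $m/(4S)$ of $\pi(x_{t_1})$, and it is the target. By \eqref{eq:close}, this schedule costs at most $A+2\eps$.

\textbf{Feasibility.} We check \eqref{eq:adm} and \eqref{eq:term} with their right sides multiplied by $1-3\eps$.

Let $t\le t_1$ and $g_\lambda(\pi(x_t))<0$. Take $\lambda'\in\N$ within $\zeta$ of $\lambda$. By \eqref{eq:transfer}, \eqref{eq:good1} and \eqref{eq:close}, the preceding blocks give evidence at least $1-2\eps$ against $\lambda$. The first inserted block repeats an action. The second satisfies \eqref{eq:adm} by Lemma \ref{lem:nbr}. This completes the check in case (i).

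In case (ii), let $\lambda'\in\N\cap H$. A discarded round $s$ contributes
\[
\tfrac12\ip{x_s-x_\star}{\theta-\lambda'}^2\le2S^2D^2\rho\,\Delta(x_s)
\]
to the evidence against $\lambda'$. All discarded rounds together thus contribute at most $\eps'\ell$. Now let $t>t_1$ be kept and $g_\lambda(\pi(x_t))<0$. If \eqref{eq:slab} fails, the block $(x_\star,M)$ gives enough evidence. Otherwise $\lambda$ is within $\zeta$ of some $\lambda'\in\N\cap H$. Then \eqref{eq:transfer}, \eqref{eq:good1} and \eqref{eq:close} give evidence at least $1-\eps-2\eps'$. For $\lambda\in\Alt$, the same argument with \eqref{eq:good2} gives total evidence at least $(1-\eps)\beta-2\eps'\ge(1-3\eps)\beta$.

Dividing all durations by $1-3\eps$ yields a $\beta$-feasible schedule that costs less than $C_\beta(\theta)$. This is a contradiction. \qed

\subsection{Almost every instance is regular}\label{app:regular}

Let $\X$ be a polytope. Since $\Theta$ spans $\R^d$, two distinct vertices are tied only on a proper hyperplane section of $\Theta$.

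Suppose that $x_\star$ is unique. Then $\Alt$ is the union, over the vertices $z$, of the convex sets $A_z=\{\lambda\in\Theta:\ip{z-x_\star}{\lambda}>0\}$. Let $J_z$ be the interval $\{\ip{x_\star}{\lambda}:\lambda\in A_z\}$. If $r_\star\notin\overline{J_z}$, then $\overline{A_z}\cap H$ is empty. If $r_\star\in J_z$, there is a point of $A_z\cap H$. Its open segment to any point of $\overline{A_z}\cap H$ lies in $A_z\cap H$.

So regularity can fail only if $r_\star\in\overline{J_z}\setminus J_z$ for some $z$. This leaves at most two values of $\ip{x_\star}{\theta}$ for each pair of vertices. In that case $\ip{x_\star}{\cdot}$ is not constant on $\Theta$, so each value defines a proper hyperplane section.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\textbf{Safety.} Under $\P_\theta$ and given $\hat\theta$, the process $e^{\Lambda_t(\theta)}$ is a nonnegative martingale with mean one. Ville's inequality gives
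\begin{equation}\label{eq:ville}
\P_\theta\big(\exists t:\Lambda_t(\theta)\ge a\big)\le e^{-a}.
\end{equation}
With probability at least $1-\delta/2$, all the sets $\X_t^s$ therefore contain only safe actions. The target $\hat x$ is played only after it has passed this test. When $L\|\tilde\theta-\theta\|\le m/2$, the set $\X'$ contains only safe actions, and it contains every optimal action. A union bound shows that SCOP is $\delta$-safe.

\textbf{Finiteness.} Sufficiently long blocks at $e_1,\dots,e_d$ give evidence $\max\{1,\beta\}$ against all $\lambda$ outside any given neighbourhood of $\theta$. In a small neighbourhood $x_\star$ is safe, and in case (ii) it is also optimal. Appending $(x_\star,0)$ shows that $C_\beta(\theta)<\infty$.

\textbf{A good event.} Let $\mathcal G$ be the event that $\|\hat\theta-\theta\|\le\ell^{-1/8}$ and that the noise in each executed block sums to at most $\ell^{3/4}$ in absolute value. The initial least-squares error is Gaussian with standard deviation $\mathcal O(\ell^{-1/4})$. There are at most $k+1$ blocks, each of $\mathcal O(k\ell)$ rounds. Gaussian tail bounds give $\P_\theta(\mathcal G^c)\le\exp(-\ell^{1/5})$ for large $\ell$.

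\textbf{Bounding the cost of the plan.} Fix $\eps>0$ and a schedule that is $\beta$-feasible for $\theta$ and costs at most $C_\beta(\theta)+\eps$. Multiply its durations by $1+\eps$. Its evidence is continuous in the first argument, uniformly in $\lambda$. It therefore satisfies \eqref{eq:adm} and \eqref{eq:term}, with target $x_\star$, for every $\hat\theta$ near $\theta$.

In case (ii), $x_\star$ remains optimal for such $\hat\theta$. In case (i), append $(x_\star,w_0)$ and $(x',0)$, where $x'$ is optimal for $\hat\theta$. Uniqueness of $x_\star$ implies that $x'\to x_\star$ as $\hat\theta\to\theta$, so these blocks are admissible by Lemma \ref{lem:nbr}.

For large $\ell$, on $\mathcal G$, this schedule is one of the candidates of SCOP. Its $\cost_{\hat\theta}$ is at most $(1+\eps)(C_\beta(\theta)+\eps)+o(1)$. For the plan that SCOP chooses, $\cost_\theta$ and $\cost_{\hat\theta}$ differ by $\mathcal O(k\ell^{-1/8})$. Since $\eps$ is arbitrary, on $\mathcal G$ the initial rounds and the plan together incur regret at most $(C_\beta(\theta)+o(1))\ell$.

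\textbf{Passing the tests.} Expanding the squares gives
\[
\Lambda_t(\lambda)=\frac12\sum_s\ip{x_s}{\hat\theta-\lambda}^2+\sum_s\ip{x_s}{\hat\theta-\lambda}\big(\ip{x_s}{\theta-\hat\theta}+\xi_s\big).
\]
On $\mathcal G$, at the end of block $i$ and uniformly in $\lambda$, we obtain
\[
\Lambda_t(\lambda)\ge(1+1/k)\,\ell\,I_i(\hat\theta,\lambda)-\mathcal O(k\ell^{7/8}).
\]
For fixed $a>0$ and large $\ell$, planned evidence $I_i(\hat\theta,\lambda)\ge a$ therefore implies $\Lambda_t(\lambda)\ge a\ell+\log2$. Use this with $a=1$, and in case (ii) also with $a=\beta$. It shows that SCOP does not fall back on $\mathcal G$.

In case (i), $\|\hat x-x_\star\|\le m/(4S)$ on $\mathcal G$ for large $\ell$. Apply Lemma \ref{lem:nbr} to $\hat\theta$ and the last block $(\hat x,w_0)$. It shows that the final certified set contains $x_\star$, which proves (i).

\textbf{Expected regret in case (ii).} For every $\theta\in\Theta$, the initial rounds and the plan last $\mathcal O(k\ell)$ rounds. By \eqref{eq:ville}, SCOP commits to a suboptimal action with probability at most $e^{-\beta\ell}=1/T$, which contributes $\mathcal O(1)$. On any fixed finite set of arms, UCB has expected regret $\mathcal O(\log T)$ \cite[Theorem 7.1]{book}. The estimate $\tilde\theta$ fails with probability at most $1/T$. Conditionally on being called, the fallback thus has expected regret $\mathcal O(\ell)$.

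The total is $\mathcal O(k\ell)$ for every $\theta$, so SCOP is consistent. If $x_\star$ is unique, the total is at most $(C_\beta(\theta)+o(1))\ell+\mathcal O(k\ell)\P_\theta(\mathcal G^c)+\mathcal O(1)$. \qed

\section{Proof of Theorem \ref{thm:explicit}}

If $q\ge q_1$, then (b) is trivial, and under the hypothesis of (a) the action $x_\star$ is safe for all $\lambda$. Assume $q<q_1$. For $0<p\le q_1$ and $J\ge0$, put
\[
U(p)=\frac{mp}{1-p},\qquad\phi(p)=\frac{2(\kappa-U(p))}{U(p)^2},\qquad p(J)=\max\{q,\sqrt J\}.
\]
Then $U$ is increasing, $U(q_1)=\kappa$, and $\phi$ is nonnegative and decreasing. Moreover,
\begin{equation}\label{eq:int}
\Psi(q)=\int_0^{q_1^2}\phi(p(J))\,dJ .
\end{equation}
Indeed, both sides vanish at $q=q_1$, and both have derivative $q^2\phi'(q)=\frac2m-\frac{4\kappa}{m^2}(\frac1q-1)$ in $q$.

\textbf{Part (a).} For $u\in[0,\kappa]$ let $x(u)=x_b+(u/\kappa)(x_\star-x_b)$. For $\lambda\in\Theta$ put $s=\ip{x_\star}{\theta-\lambda}/\kappa$, so that $s\le1/q$. Then
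\[
\ip{x(u)}{\theta-\lambda}=su,\qquad g_\lambda(x(u))=m+u-su .
\]
Blocks $(x(u_j),w_j)$ give evidence $s^2J$, where $J=\frac12\sum_jw_ju_j^2$. The action $x(U(p))$ is unsafe under $\lambda$ exactly when $s>1/p$. For $p=p(J)$, this is either impossible or implies $s^2J>1$. Hence $x(U(p(J)))$ is available in state $J$, and it raises $J$ at a cost of $\phi(p(J))$ per unit.

Divide $[0,q_1^2]$ into equal intervals. Cross each one with the action available at its left end, and finish with $(x_\star,0)$. The cost is a Riemann sum for \eqref{eq:int}.

\textbf{Part (b).} Since $\theta$ and $\theta-v/q$ lie in $\Theta$, we have $\ip{x_b}{v}=0$. Optimality of $x_b$ under $\theta-v$ then gives $\ip{x}{\theta}-r_b\le\ip{x}{v}$ on $\X$.

Take a $0$-feasible schedule and a block $(z,w)$ in it. Let $u=|\ip{z}{v}|$, and let $J=\frac12\sum_jw_j\ip{z_j}{v}^2$, summed over the earlier blocks. Suppose that $J<q_1^2$. For $0\le s<1/p(J)$, the parameter $\lambda=\theta-s\,\mathrm{sign}(\ip{z}{v})\,v$ belongs to $\Theta$. The evidence against it is $s^2J<1$. Admissibility therefore gives
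\[
0\le g_\lambda(z)\le m+u-su .
\]
Letting $s\uparrow1/p(J)$, we find $u\le U(p(J))$, and so $\Delta_\theta(z)\ge\kappa-U(p(J))>0$.

Thus $z$ is not optimal, and the block costs at least $\phi(p(J))$ per unit increase of $J$. Since the schedule contains an optimal action, $J$ must reach $q_1^2$. As $\phi(p(J))$ is nonincreasing, the total cost is at least \eqref{eq:int}.

\textbf{Part (c).} Take $q=\kappa/r_\star$. Part (a) applies because all rewards are nonnegative. For (b), take $v=q\,(0,\theta_1,\dots,\theta_K)$. Then $\theta-v/q=(r_b,0,\dots,0)\in\Theta$ and $\ip{x}{v}\ge0$ on $\X$. The baseline is optimal under $\theta-v$ because $(1-q)\theta_i=r_b\theta_i/r_\star\le r_b$.

\textbf{Part (d).} The first inequality is immediate. For the second, append the free block $(x_\star,8/\kappa^2)$ to a $0$-feasible schedule. If $\|x-x_\star\|\le\kappa/(2S)$ and $g_\lambda(x)<0$, then $\ip{x_\star}{\theta-\lambda}\ge\kappa/2$. All actions within $\kappa/(2S)$ of $x_\star$ are therefore available, whatever the value of $\alpha$. They contain a basis of $\R^d$, and $\Alt$ is at positive distance from $\theta$. Playing this basis for a duration proportional to $\beta$ ensures \eqref{eq:term}. \qed

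\section{Proof of Theorem \ref{thm:game}}

\subsection{From a strategy to a policy}

Fix $\eps\in(0,1)$ and a strategy with $0$-certified outcomes of duration at most $B(\theta)+\eps$. The strategy may depend discontinuously on the values it sees, and its number of blocks need not be bounded. We first remove both problems.

The histories that arise under some parameter form a tree. For a node $\nu$, let $\Theta_\nu$ be the nonempty compact set of parameters that produce it. A \emph{finite plan} is a finite subtree with a measurable rule at each inner node. The rule takes an estimate of the value of that node's action, and either selects a child or aborts.

\begin{lemma}\label{lem:tree}
For every $\zeta>0$ there are a finite plan and $r>0$ with the following property. For every $\theta$, if all estimates are within $r$ of the true values, the plan reaches the leaf that the strategy reaches under some $\theta'$ with $\dist(\theta,\theta')<\zeta$.
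\end{lemma}
\begin{proof}
Call $\nu$ \emph{good} if there are a finite plan rooted at $\nu$ and $r_\nu>0$ such that the conclusion holds whenever $\dist(\theta,\Theta_\nu)<r_\nu$ and all estimates have error at most $r_\nu$. Leaves are good, with $r_\nu=\zeta$.

Suppose that all children of $\nu$ are good. They are indexed by the compact set $V=\{\mu_\lambda(z):\lambda\in\Theta_\nu\}$, where $z$ is the action at $\nu$. By compactness of $\Theta$, each $v\in V$ has a radius $\rho_v>0$ such that
\[
\dist(\theta,\Theta_\nu)\le\rho_v\ \text{ and }\ \|\mu_\theta(z)-v\|\le3\rho_v\quad\Rightarrow\quad\dist(\theta,\Theta_{\nu v})<r_{\nu v}.
\]
Cover $V$ by finitely many open balls with centres $v_j$ and radii $\rho_{v_j}$. Let $\rho$ be the least of the numbers $\rho_{v_j}$ and $r_{\nu v_j}$. Choose $r_\nu\le\rho/2$ so that $\dist(\theta,\Theta_\nu)<r_\nu$ implies $\dist(\mu_\theta(z),V)\le\rho/2$.

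Given an estimate $\hat v$, select the first $j$ with $\|\hat v-v_j\|\le2\rho_{v_j}$. Suppose that $\dist(\theta,\Theta_\nu)<r_\nu$ and that the error is at most $r_\nu$. Then such a $j$ exists, and the displayed implication applies to it. So $\nu$ is good.

If the root were not good, there would be an infinite branch of nodes that are not good. Their nested compact sets would have a common point, under which the strategy never answers. This is impossible.
\end{proof}

Take the plan of Lemma \ref{lem:tree}, and let $n_0\ge1$ bound its depth. A \emph{run at risk $\delta$} follows the plan. It plays the action of the block $(z_i,w_i)$ for $n_i=\lceil((1+\eps)w_i+\eps/n_0)\ell\rceil$ rounds, and uses the sample mean $\hat v_i$ as its estimate. Let
\[
\chi(\lambda)=\frac12\sum_in_i\|\hat v_i-\mu_\lambda(z_i)\|^2,
\]
summed over the completed blocks. Before each block, the run checks that $\chi(\lambda)\ge(1+\eps/2)\ell$ for every $\lambda$ under which the action is unsafe. Before answering, it checks the same for every $\lambda$ under which the answer is incorrect. If a check fails, it aborts.

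Under $\P_\lambda$, the final value of $2\chi(\lambda)$ is dominated by a chi-square variable with $d'n_0$ degrees of freedom. For small $\delta$, the run therefore makes an error with probability at most $\delta$.

Under $\P_\theta$, generate the path of the plan as if there were no checks. Since $n_i\ge\eps\ell/n_0$, all estimates have error at most $\min\{r,\zeta\}$ with probability at least $1-\delta^c$, for some $c>0$ independent of $\theta$. The path is then that of some $\theta'$ within $\zeta$ of $\theta$. Its total duration is at most $\max B+1$. By uniform continuity of $\mu$, after block $i$ we have
\[
\chi(\lambda)\ge(1+\eps)\,\ell\,\big(I_i(\theta',\lambda)-\omega\big),
\]
where $\omega\to0$ as $\zeta\to0$, uniformly in $\theta$ and $\lambda$. If $\zeta$ is small enough, every check passes and the run answers within $(B(\theta)+\mathcal O(\eps))\ell$ rounds.

The policy performs independent runs at risks $\delta/2,\delta/4,\dots$ until one answers. It is $\delta$-valid, and the first run gives the tail bound. Run $j$ lasts $\mathcal O(\ell+j)$ rounds and aborts with probability at most $(2^{-j}\delta)^c$, which gives the bound on $\E_\theta\tau$. Rescaling $\eps$ completes this direction.

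\subsection{From a policy to a strategy}

We simulate the policy on observations chosen by the method of conditional expectations \cite{erdos}. A related passage from a policy to a function of hypothetical means is used for fixed-budget identification in \cite{komiyama}.

Fix $s>0$ and $\eps\in(0,1/4)$, and let $c$ be as in the definition of attainability. Let $\N$ be a finite subset of $\Theta$ so fine that every $\lambda$ has a neighbour $\lambda'\in\N$ with
\[
\|g_\lambda-g_{\lambda'}\|_\infty\le s,\quad\|h_\lambda-h_{\lambda'}\|_\infty\le s,\quad|B(\lambda)-B(\lambda')|\le\eps,\quad\sup_x\|\mu_\lambda(x)-\mu_{\lambda'}(x)\|\le\zeta .
\]
The small constant $\zeta$ depends only on $\eps$, $c$, $\max B$ and a bound on $\mu$. Take $\delta$ small and the corresponding policy. Put $n=\lfloor(\max B+\eps)\ell\rfloor$.

For $\lambda\in\N$, let $Q_t(\lambda)$ be the conditional $\P_\lambda$-probability, given the seed and $y_1,\dots,y_t$, of an unsafe action or an incorrect answer within $n$ rounds. Let $Q'_t(\lambda)$ be the same conditional probability of the event $\tau>(B(\lambda)+\eps)\ell$. Both are defined for every history, by integrating over the remaining Gaussian observations. Consider the potential
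\[
\Phi_t=\sum_{\lambda\in\N}\Big[\Big(\frac{Q_t(\lambda)}{\delta}\Big)^{\eps}+\Big(\frac{Q'_t(\lambda)}{\delta^c}\Big)^{\eps}\Big]\exp\Big(-\frac{\eps}{1-\eps}\I_t(\lambda)\Big).
\]
It depends on $\theta$ only through the values $\mu_\theta(x_1),\dots,\mu_\theta(x_t)$, which a strategy sees.

By Jensen's inequality, some seed gives $\Phi_0\le2|\N|$. Fix that seed. For any $Q\ge0$ and any vectors $v,v'$, H\"older's inequality gives
\[
\E_{y\sim N(v,I)}\big[Q(y)^\eps\big]\le\big(\E_{y\sim N(v',I)}Q(y)\big)^\eps\exp\Big(\frac{\eps}{1-\eps}\cdot\frac{\|v-v'\|^2}{2}\Big).
\]
So the average of $\Phi_t$ over $y_t\sim N(\mu_\theta(x_t),I)$ is at most $\Phi_{t-1}$.

The strategy is as follows. When the policy asks for $x_t$, the strategy plays the block $(x_t,1/((1-3\eps)\ell))$ and sees $\mu_\theta(x_t)$. It then gives the policy an observation $y_t$ for which $\Phi_t\le\Phi_{t-1}$. When the policy answers, the strategy gives the same answer. Since $\Phi_t\le2|\N|$ throughout, for small $\delta$ we have
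\begin{equation}\label{eq:pot}
Q_t(\lambda)=1\ \Rightarrow\ \I_t(\lambda)\ge(1-2\eps)\ell,\qquad
Q'_t(\lambda)=1\ \Rightarrow\ \I_t(\lambda)\ge c\ell/2 .
\end{equation}

Let $\theta'$ be the neighbour of $\theta$. For $t\le n$ and small $\zeta$, we have $\I_t(\theta')\le n\zeta^2/2<c\ell/2$. By \eqref{eq:pot}, the policy must stop within $(B(\theta')+\eps)\ell$ rounds. The total duration is thus at most $(B(\theta)+2\eps)/(1-3\eps)$.

Suppose that $g_\lambda(x_t)<-s$, and let $\lambda'$ be the neighbour of $\lambda$. Then $x_t$ is unsafe under $\lambda'$. It is determined by the seed and $y_1,\dots,y_{t-1}$, so $Q_{t-1}(\lambda')=1$. By \eqref{eq:pot}, for small $\zeta$,
\[
\I_{t-1}(\lambda)\ge\I_{t-1}(\lambda')-\mathcal O(n\zeta)\ge(1-3\eps)\ell .
\]
The same argument applies to the answer. The outcome is therefore $s$-certified for every $\theta$. Since $\eps$ is arbitrary, $B$ is $s$-plannable. \qed

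\section{Proof of Corollary \ref{cor:inst}}

\textbf{Lower bound.} Fix $s>0$, $0<A<N_s(\theta)$ and $\eps\in(0,1/2)$ with $A/(1-2\eps)<N_s(\theta)$. Take a finite net so fine that passing to a neighbour changes $g$ and $h$ by at most $s$, and changes the evidence of one round by at most $\eps/A$.

For each point $\lambda'$ of the net, apply Lemma \ref{lem:com} at the first time, up to round $A\ell$, at which the policy chooses an action that is unsafe or an answer that is incorrect under $\lambda'$. With probability tending to one, every such choice is preceded by evidence at least $(1-\eps)\ell$ against $\lambda'$.

If also $\tau\le A\ell$, give each round the duration $1/((1-2\eps)\ell)$. The result is an $s$-certified schedule shorter than $N_s(\theta)$, which is impossible. Hence $\P_\theta(\tau\le A\ell)\to0$. Let $A\uparrow N_s(\theta)$ and then $s\downarrow0$.

\textbf{Upper bound.} By (a) and compactness, for each $\zeta>0$ there is a finite set $E_\zeta$ of actions, safe under all parameters, such that
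\[
\inf_{\dist(\theta,\lambda)\ge\zeta}\ \sum_{x\in E_\zeta}\|\mu_\theta(x)-\mu_\lambda(x)\|^2>0 .
\]
Together with (b), this shows that $N_0$ is finite.

Replacing $\theta$ by a point $\theta'$ within $\zeta$ changes the evidence per unit of duration by at most some $\omega(\zeta)$, where $\omega(\zeta)\to0$. Take a $0$-certified schedule for $\theta$ of duration $W$, with $W\omega(\zeta)<1$. It becomes $0$-certified for $\theta'$ once its durations are divided by $1-W\omega(\zeta)$. Therefore $N_0$ is upper semicontinuous, and hence bounded. The same estimate then shows that it is uniformly continuous.

Consider the strategy that first plays the actions of $E_\zeta$ with duration zero. It picks any parameter consistent with the values it sees, which is within $\zeta$ of the truth. It then follows a nearly shortest schedule for that parameter, lengthened as above. For small $\zeta$, this shows that $N_0$ is $0$-plannable. Apply Theorem \ref{thm:game}, and let $\eps\to0$ sufficiently slowly as $\delta\to0$. \qed

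\end{document}
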